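# The Cost of Measuring the Optimal Surrogate in a Future Randomized Trial

Claude

*Autonomous unpublished manuscript*

**Summary:** The optimal surrogate of Price, Gilbert, and van der Laan (2018) may depend on many markers, which a future trial must pay to measure. Those authors suggest choosing one parsimonious panel of markers and measuring it on everyone. We determine how far this strategy can be improved. We assume finite-valued covariates and markers, a known distribution for the current trial, and a compact convex class of future trials to which the surrogate transports. Suppose these trials lie within Kullback–Leibler divergence $K$ of the current one. If a design that varies the panel among participants, randomly or adaptively, attains some worst-case error at expected cost $N$, then a single panel attains that error, up to a universal constant, at cost $3(K+2)N^2$. An example shows that the order $KN^2$ cannot be lowered for any $K\ge1$. Under overlap conditions, we also show that a curve of prediction errors from the current trial determines the minimax error of the future trial, up to a factor of order $\log N$ and an additive term of order $N^{-1/2}$. The logarithm cannot be removed.

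**Keywords**

Adaptive design; Minimax lower bound; Modulus of continuity; Multilevel Monte Carlo; Optimal surrogate; Planned missing data

## 1. Introduction

A surrogate outcome spares a trial the wait for the clinical outcome, but the markers that define it still have to be assayed. Price, Gilbert, and van der Laan (2018), henceforth PGV, take as their optimal surrogate the conditional mean of the clinical outcome given baseline covariates, treatment, and markers. It satisfies the definition of Prentice (1989), and it remains valid in future trials that share this conditional mean. To limit the measurement burden, Section 4 of PGV proposes fitting the surrogate on various subsets of the variables, plotting $R^2$ against complexity, and selecting one subset to be collected in the future trial.

The future trial, however, needs only a contrast of surrogate means, not the surrogate value of any participant. It could therefore measure different markers on different participants and revise its choices as data accrue. We ask how much this freedom can save.

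Section 2 formulates the question for finite-valued covariates and markers. As in PGV's thought experiment of an infinitely large current trial, the current distribution $P_0$ is known. The future trial belongs to a compact convex class whose members have the same randomization and the same conditional mean outcome as $P_0$. Section 3 develops our tool, a dual description of the minimax error at expected cost $N$.

Section 4 contains the main result. If the future trials are within Kullback–Leibler (KL) divergence $K$ of $P_0$, then a single panel with budget $3(K+2)N^2$ matches, up to a universal constant, every design that varies the panel with budget $N$ (Theorem 2). No structure is required of the surrogate or of the dependence among the markers. For $K\ge1$, both the square and the factor $K$ are necessary (Theorem 3).

Section 5 gives a new use to the plot proposed by PGV. Under overlap conditions, a version of that plot bounds the error of every design from below, and the bound is attained up to a logarithmic factor and a root-$N$ term (Theorem 4). Section 6 exhibits two surrogates whose $R^2$ curves have the same order but whose minimax errors differ by that logarithm (Theorem 5). Section 7 discusses limitations.

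### 1.1 Connection to other work on measurement under a budget

Measuring different variables on different subjects is the idea of split questionnaire designs (Raghunathan and Grizzle, 1995). Optimal allocation for linear estimators goes back to Elfving (1952), and Schaden and Ullmann (2020) developed it for subsets of costly variables. The closest statistical result we know is that of Cowen-Breen et al. (2026). They prove that a linear procedure is minimax for a linear function of a mean vector, when the covariance is known and allocations are set in advance. Here the surrogate is an arbitrary function of the markers, and the lower bounds cover adaptive designs.

Section 3 adapts the modulus and duality method of Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019) to a choice among experiments. Weighing information against query cost is also the idea behind the theorems of Ben-David and Blais (2020a, b) for Boolean functions on worst-case inputs. Our sampling arguments descend from those of Maurey (see Pisier, 1981) and Newman (1991).

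The telescoping sum in Section 5 is that of multilevel Monte Carlo (Heinrich, 2001; Giles, 2015). Polynomial savings over single-level methods are familiar there, and Creutzig et al. (2009) give lower bounds for a known measure and a worst-case Lipschitz integrand. Our integrand is known and our measure is not. To our knowledge, the sharp limit on the saving and the lower bound from the prediction curve, both valid for each individual surrogate, are new.

## 2. Statistical Formulation of Measuring a Surrogate on a Budget

Let $Z=(W,A,S)$ consist of baseline covariates, a binary treatment, and markers $S=(S_1,\ldots,S_p)$, all taking finitely many values. Let $Y\in[0,1]$ be the clinical outcome. The optimal surrogate is $\psi_0(Z)=E_0(Y\mid Z)$. We write $Qf=\int f\,dQ$, and $\|\cdot\|_1,\|\cdot\|_2$ denote norms under $P_0$. No constant below depends on $p$ or on the number of values of $Z$.

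Treatment is randomized with probabilities $g(a\mid W)\ge\gamma>0$. A future trial is a law $Q$ of $Z$ with the same randomization. We assume PGV's Equal Conditional Means condition, so that its average clinical effect is

$$\theta(Q)=QD,\qquad D=H\psi_0,\qquad H=\frac{2A-1}{g(A\mid W)}.$$

Note that $1\le|H|\le1/\gamma$. The law $Q$ lies in a nonempty compact convex class $\mathcal Q$. One example is $\mathcal Q_K$, the class of all future trials with $\mathrm{KL}(Q\|P_0)\le K$.

Enrolling a participant costs one unit and reveals $(W,A)$. Each marker has its own nonnegative assay cost. A *protocol* $T$ is a deterministic rule that enrolls one participant, orders distinct assays one at a time on the basis of the values seen, and stops. It produces a record $T(Z)$ at cost $c_T(Z)\ge1$. There are finitely many protocols. A *panel* is a protocol that always assays the same markers. We put $\psi_T=E_0\{Y\mid T(Z)\}$, which for a panel is PGV's subset-specific surrogate.

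To *merge* protocols is to run them all on one participant without repeating the enrollment or any assay. This costs at most the sum of their costs, and merging panels gives a panel. Merging no protocols gives, by convention, the empty panel $\varnothing$, which only enrolls.

A *design* uses a random seed and independent participants $Z_1,Z_2,\ldots\sim Q$, and ends by reporting an estimate $\hat\theta$. We treat two settings at once.

* In the *panel setting*, $\mathcal T$ is the set of panels. Each participant's panel is chosen before enrollment, using the seed and all earlier data.
* In the *sequential setting*, $\mathcal T$ is the set of all protocols. At each step the design may enroll the next participant or assay any marker of anyone already enrolled.

In both settings stopping may depend on the data. A design has budget $N$ if its expected total cost is at most $N$ under every $Q\in\mathcal Q$. Its *error* is

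$$\sup_{Q\in\mathcal Q}\big[E_Q\{\hat\theta-\theta(Q)\}^2\big]^{1/2}.$$

Let $R(N)$ be the infimum of the error over designs with budget $N$. A *fixed design* applies one $T\in\mathcal T$ to a nonrandom number of participants and may use any estimator. Let $R_{\rm fix}(N)$ be the infimum over fixed designs. The symbol $N$ denotes a positive integer, and results hold in either setting unless we say otherwise.

We repeatedly use Le Cam's two-point bound. Suppose two members of $\mathcal Q$ have effects $\Delta$ apart and induce laws of the data with KL divergence at most $1/4$, in either direction. By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$. Since $(x-a)^2+(x-b)^2\ge(a-b)^2/2$, the larger of the two mean squared errors is at least $(1-8^{-1/2})\Delta^2/4$. Thus

$$\text{error}\ \ge\ 2\Delta/5.\tag{1}$$

## 3. A Design Drawn in Advance Is Minimax up to a Constant

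For $Q,Q'\in\mathcal Q$, let $M=(Q+Q')/2$. Write $dQ=(1+h)\,dM$ and $dQ'=(1-h)\,dM$ with $|h|\le1$. The information that $T$ carries about this pair is

$$I_T(Q,Q')=M\big[\{E_M(h\mid T)\}^2\big]=\max_f\,\{(Q-Q')f-Mf^2\}.\tag{2}$$

The maximum is over functions $f$ of the record with $|f|\le1$, and it is attained at $f=E_M(h\mid T)$. In particular, $I_T$ is convex and continuous in $(Q,Q')$. Call a pair *feasible* if $I_T(Q,Q')\le Mc_T/N$ for all $T\in\mathcal T$, and define

$$\omega=\max\{\theta(Q)-\theta(Q'):(Q,Q')\text{ feasible}\}.$$

### 3.1 A lower bound for all designs

Take a feasible pair attaining $\omega$ and any design with budget $N$. We compare $M$ with $M'=(3Q+Q')/4$. Both lie in $\mathcal Q$, their effects are $\omega/4$ apart, and $dM'=(1+h/2)\,dM$.

The design stops almost surely under both laws. Given the seed, a possible data history occurs exactly when each $Z_i$ agrees with the values recorded for participant $i$. This is a product event, so the likelihood ratio of the history is $\prod_i(1+h_i/2)$. Here $h_i$ is the conditional $M$-mean of $h$ given those recorded values, and $h_i=0$ if $i$ is not enrolled.

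Now work under $M$, and condition on the seed and on all $Z_l$ with $l\ne i$. These determine whether $i$ is enrolled. If so, the measurements on $i$ follow some deterministic $T\in\mathcal T$, and $h_i=E_M(h\mid T)(Z_i)$. Its conditional mean is zero, and its conditional second moment is $I_T\le Mc_T/N$. Hence $Eh_i=0$, and $Eh_i^2$ is at most the expected expenditure on $i$ divided by $N$. It follows that $\sum_iEh_i^2\le1$.

Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the KL divergence between the two laws of the data is

$$E\sum_i-\log(1+h_i/2)\le\sum_iE(-h_i/2+h_i^2/4)\le1/4.$$

The interchange is valid because $|h_i|\le1$ and expected enrollment is finite. By (1), $R(N)\ge\omega/10$.

### 3.2 The dual problem and a matching design

The definition of $\omega$ is a convex program with finitely many constraints, all strict when $Q=Q'$. By Slater's theorem there are multipliers $\lambda_T\ge0$ such that

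$$(Q-Q')D-\sum_T\lambda_T\{I_T(Q,Q')-Mc_T/N\}\le\omega\qquad\text{for all }Q,Q'\in\mathcal Q.$$

For functions $f_T$ as in (2), put

$$\phi=\sum_T\lambda_Tf_T,\qquad v=\sum_T\lambda_Tf_T^2,\qquad r=\sum_T\lambda_Tc_T/N.$$

By (2), the left side of the preceding inequality is the minimum over $(f_T)$ of

$$(Q-Q')(D-\phi)+M(v+r).$$

This expression is continuous, affine in $(Q,Q')$, and convex in $(f_T)$, and both variables range over compact convex sets. By the minimax theorem (Sion, 1958), a single choice of $(f_T)$ keeps it at most $\omega$ for all pairs. For that choice,

$$\max_Q Q\{D-\phi+(v+r)/2\}-\min_Q Q\{D-\phi-(v+r)/2\}\le\omega.$$

Taking $b$ midway between this maximum and this minimum gives

$$2\,|\theta(Q)-b-Q\phi|+Qv+Qr\le\omega\qquad\text{for all }Q\in\mathcal Q.\tag{3}$$

If $\omega=0$, then every $\lambda_T$ is zero and $\theta$ is constant on $\mathcal Q$. In that case all counts below are taken to be zero, and the bounds we derive for them hold trivially. We therefore suppose $\omega>0$.

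For each $T$, independently enroll a Poisson$(\lambda_T/\omega)$ number of participants under protocol $T$. Report

$$\hat\theta=b+\omega\sum_if_{T_i}(Z_i).$$

The expected cost is $NQr/\omega\le N$. The estimator has mean $b+Q\phi$ and variance $\omega Qv$. By (3), its mean squared error is at most

$$(\omega-Qv)^2/4+\omega Qv=(\omega+Qv)^2/4\le\omega^2.$$

We have proved the following.

**THEOREM 1:** *In the model of Section 2, $\omega/10\le R(N)\le\omega$. The upper bound is attained by a design whose protocols and sample sizes are drawn before any data are seen.*

## 4. A Single Panel Needs at Most Order $(1+K)$ Times the Square of the Optimal Budget

### 4.1 Constructing the panel

Suppose that $\mathcal Q\subseteq\mathcal Q_K$. The design of Theorem 1 spreads its protocols over many participants. We will draw about $K+2$ times as many protocols and apply all of them to each participant. The point is to find one draw that works for every $Q$.

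We first cap the costs. In the sequential setting, let $\bar T$ be $T$ stopped just before any assay that would take its cost above $N$. In the panel setting, let $\bar T=T$ if $c_T\le N$ and $\bar T=\varnothing$ otherwise. Then $1\le c_{\bar T}\le\min(N,c_T)$, and $\bar f_T=f_T\,1\{c_T\le N\}$ is a function of the record of $\bar T$. With $\bar\phi=\sum_T\lambda_T\bar f_T$, we have $|\phi-\bar\phi|\le r$.

Set $s=K+2$, draw independent counts $n_T\sim\text{Poisson}(s\lambda_T/\omega)$, and define

$$G=\frac\omega s\sum_Tn_T\bar f_T,\qquad \Gamma=\sum_Tn_Tc_{\bar T}.$$

For numbers $|x_T|\le1$, the inequality $e^x-1\le x+x^2$ gives

$$E\exp\Big(\sum_Tn_Tx_T\Big)\le\exp\Big\{\frac s\omega\sum_T\lambda_T(x_T+x_T^2)\Big\}.$$

Apply this at each $z$ with $x_T=\bar f_T(z)$, with $x_T=-\bar f_T(z)$, and with $x_T=c_{\bar T}(z)/N$. The functions

$$X_1=\frac s\omega\big(|G-\bar\phi|-v\big),\qquad X_2=\frac\Gamma N-\frac{2s}\omega\,r$$

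then satisfy $Ee^{X_1(z)}\le2$ and $Ee^{X_2(z)}\le1$. We can therefore fix values of the counts for which $P_0e^{X_1}+P_0e^{X_2}\le3$.

The Donsker–Varadhan inequality, $QX\le\mathrm{KL}(Q\|P_0)+\log P_0e^X$, shows that $QX_1$ and $QX_2$ are at most $K+\log3\le s$. Together with (3), this gives, simultaneously for all $Q\in\mathcal Q$,

$$Q|G-\bar\phi|\le\omega+Qv\le2\omega,\qquad Q\Gamma\le3sN.\tag{4}$$

Let $T^*$ merge the protocols $\bar T$ with $n_T>0$. Then $Qc_{T^*}\le3sN$, and $F=b+G$ is a function of its record. By (3) and (4),

$$|QF-\theta(Q)|\le|\theta(Q)-b-Q\phi|+Qr+\omega+Qv\le2\omega.\tag{5}$$

It remains to bound the variance. Every protocol costs at least one, so

$$\sum_Tn_T\le Q\Gamma\le3sN,\qquad \sum_T\lambda_T\le NQr\le N\omega.$$

Thus $|G|\le3N\omega$ and $|\bar\phi|\le N\omega$, and (4) yields $Q(G-\bar\phi)^2\le8N\omega^2$. By the Cauchy–Schwarz inequality, $Q\bar\phi^2\le(\sum_T\lambda_T)\,Qv\le N\omega^2$. Hence

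$$QG^2\le(1+\sqrt8)^2N\omega^2\le15N\omega^2.$$

The average of $F$ over $N$ participants therefore has mean squared error at most $19\omega^2$. By Theorem 1, its error is at most $44R(N)$.

### 4.2 The conditional mean on this panel is nearly unbiased

Now let $\mathcal Q=\mathcal Q_K$. Given $Q\in\mathcal Q_K$, define $\tilde Q$ by

$$d\tilde Q/dP_0=E_0(dQ/dP_0\mid T^*).$$

The record of $T^*$, which includes $(W,A)$, has the same law under $\tilde Q$ and $Q$. Jensen's inequality gives $\mathrm{KL}(\tilde Q\|P_0)\le K$. Thus $\tilde Q\in\mathcal Q_K$ and $\tilde QF=QF$. Moreover, $\theta(\tilde Q)=Q(H\psi_{T^*})$. Applying (5) to both laws gives $|Q(H\psi_{T^*})-\theta(Q)|\le4\omega$. We collect these conclusions.

**THEOREM 2:** *In the model of Section 2, assume $\mathrm{KL}(Q\|P_0)\le K$ for all $Q\in\mathcal Q$.*

*(a) There is one $T^*\in\mathcal T$, of expected cost at most $3(K+2)N$ under every $Q\in\mathcal Q$, such that a sample mean over $N$ participants measured with $T^*$ has error at most $44R(N)$. Consequently,*

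$$R_{\rm fix}\{3(K+2)N^2\}\le44\,R(N).$$

*(b) If $\mathcal Q=\mathcal Q_K$, then in every $Q\in\mathcal Q$ the treatment effect on $\psi_{T^*}=E_0\{Y\mid T^*(Z)\}$ is within $40R(N)$ of the clinical effect.*

Read as a lower bound, the theorem says that if fixed designs need a budget of $L$ to reach error $44\varepsilon$, then no design reaches error $\varepsilon$ with a budget $N<\{L/(3K+6)\}^{1/2}$.

### 4.3 Can the square or the factor $K$ be removed?

Neither can. Take no covariates, $g=1/2$, and binary markers of unit cost. Under $P_0$, in each arm, a latent response rate $U$ is uniform on $[0,1]$, and the markers are independent Bernoulli$(U)$ given $U$. Let

$$\psi_0=p^{-1}\sum_{j=1}^pS_j.\tag{6}$$

This surrogate is the breadth of the response, and it does not involve $A$. Let $\mathcal Q=\mathcal Q_K$ with $K\ge1$, let $0<\varepsilon\le1/64$, and let $p\ge K/\varepsilon^2$.

A design can assay one uniformly chosen marker $S_J$ per participant and average $H(S_J-1/2)$. This score is unbiased and has absolute value one. Hence $R(2m)\le m^{-1/2}$ for every $m\ge1$.

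Now consider a fixed design with protocol $T$, $m$ participants, and error at most $\varepsilon$.

*Many participants are needed.* Change the density of $U$ in arm 1 to $1+16\varepsilon\,\mathrm{sign}(u-1/2)$. This moves the effect from $0$ to $4\varepsilon$. Bounding KL by $\chi^2$, the new law has divergence at most $128\varepsilon^2\le K$ from $P_0$. If $128m\varepsilon^2\le1/4$, then (1) gives an error above $\varepsilon$. Thus $m>1/(512\varepsilon^2)$.

*Each participant needs many assays.* Put $\eta=8\varepsilon\le1/8$. We define two laws that agree with $P_0$ in arm 0. In arm 1, draw $U$ uniformly on $[1/4,3/4]$ and run $T$, answering each assay with an independent Bernoulli$(U)$ variable. Fill in the unassayed markers independently, as Bernoulli$(U)$ to obtain $Q$ and as Bernoulli$(U+\eta)$ to obtain $Q'$.

The record of $T$ has the same law under $Q$ and $Q'$. If $k$ is the expected number of assays in arm 1, then

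$$\theta(Q)=0,\qquad\theta(Q')=\eta(1-k/p).$$

Under $Q$ the markers are independent Bernoulli$(U)$ given $U$. Hence $\mathrm{KL}(Q\|P_0)\le(\log2)/2$ and $Q\in\mathcal Q_K$.

For $Q'$, compare the law of $(U+\eta,S)$ in arm 1 with that of $(U,S)$ under $P_0$, using the chain rule. The first coordinate contributes $\log2$, and the unassayed markers contribute nothing. Each assay contributes the divergence of Bernoulli$(U)$ from Bernoulli$(U+\eta)$, which is at most

$$\frac{\eta^2}{(U+\eta)(1-U-\eta)}\le10\eta^2.$$

Discarding the latent variable and averaging over the arms gives

$$\mathrm{KL}(Q'\|P_0)\le(\log2+10\eta^2k)/2.$$

If $k\le K/(10\eta^2)$, then $Q'\in\mathcal Q_K$ and $\theta(Q')\ge4\varepsilon$, so (1) again gives an error above $\varepsilon$. Thus $k>K/(640\varepsilon^2)$. The expected total cost under $Q$ is at least $mk/2>10^{-6}K\varepsilon^{-4}$. This proves the following.

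**THEOREM 3:** *Let $K\ge1$, $0<\varepsilon\le1/64$, and $p\ge K/\varepsilon^2$. For the surrogate (6), with the above $P_0$ and $\mathcal Q=\mathcal Q_K$, one random assay per participant attains error at most $\varepsilon$ with budget $2\lceil\varepsilon^{-2}\rceil$. Every fixed design with error at most $\varepsilon$ has budget greater than $10^{-6}K\varepsilon^{-4}$.*

For any constant $C\ge1$, take $N$ large and even, $p\ge KN$, and $\varepsilon=C(2/N)^{1/2}$. A fixed design with error at most $CR(N)$ then needs a budget of order at least $KN^2/C^4$. Theorem 2(a) is therefore sharp jointly in $K\ge1$ and $N$.

## 5. Prediction Error in the Current Trial Governs the Error of the Future Trial

We now relate $R(N)$ to the predictive accuracy of the surrogates $\psi_T$. We use two overlap conditions.

**(C1)** $\mathcal Q$ contains every law $(1+h)\,dP_0$ with $|h|\le1/2$ and $E_0(h\mid W,A)=0$.

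**(C2)** Every $Q\in\mathcal Q$ has a density with $dQ/dP_0\le B$.

The appropriate loss lies between absolute and squared error. For $t>0$, define the norm

$$\ell_t(V)=\inf\{\|V_1\|_1+\sqrt t\,\|V_2\|_2:V=V_1+V_2\}.$$

It does not increase under $P_0$-conditional expectation or under multiplication by a function bounded by one. Also, $\ell_{at}\le\sqrt a\,\ell_t$ for $a\ge1$, and

$$\sqrt t\,\|V\|_1\le\ell_t(V)\le\sqrt t\,\|V\|_2\qquad(t\le1).\tag{7}$$

For $1\le k\le N$, define two curves, with minima over $T\in\mathcal T$:

$$\rho(k)=\min_{P_0c_T\le k}\ell_{k/N}(\psi_0-\psi_T),\qquad e(k)=\min_{P_0c_T\le k}\|\psi_0-\psi_T\|_2^2.$$

Neither involves $\mathcal Q$. The quantity $e(k)$ is $\mathrm{Var}_0(Y)$ times the $R^2$ lost by the best surrogate of cost $k$, so it is the population version of PGV's plot.

If $|V|\le1$ and $V=V_1+V_2$, then $\|V\|_2^2\le\|V_1\|_1+\|V\|_2\|V_2\|_2$. Dividing by $\|V\|_2^2$ shows that $\ell_t(V)\ge\min(\|V\|_2^2,\sqrt t\,\|V\|_2)$. Therefore

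$$\min\big\{e(k),\sqrt{ke(k)/N}\big\}\le\rho(k)\le\sqrt{ke(k)/N}.\tag{8}$$

### 5.1 An accurate trial implies an accurate predictor at every cost

Assume (C1), so that $P_0\in\mathcal Q$. With $\phi$ as in (3), put

$$V=D-\phi,\qquad V_0=E_0(V\mid W,A),\qquad\sigma=\mathrm{sign}(V-V_0).$$

Let $h=\{\sigma-E_0(\sigma\mid W,A)\}/4$. Both laws $dQ_\pm=(1\pm h)\,dP_0$ lie in $\mathcal Q$, and (3) gives

$$\tfrac12\|V-V_0\|_1=(Q_+-Q_-)V\le\omega.$$

Next set $s=k/(4N)$ and draw independent $n_T\sim\text{Poisson}(s\lambda_T/\omega)$. Without capping, let $G=(\omega/s)\sum_Tn_Tf_T$ and $\Gamma=\sum_Tn_Tc_T$. By (3) at $P_0$,

$$E\,P_0\Gamma\le k/4,\qquad E\|G-\phi\|_2^2=(\omega/s)P_0v\le4N\omega^2/k.$$

Since $1/4+4/9<1$, Markov's inequality provides counts with $P_0\Gamma\le k$ and $\|G-\phi\|_2^2\le9N\omega^2/k$.

Let $T'$ merge the protocols with positive counts. Then $P_0c_{T'}\le k$, the function $G+V_0$ depends only on its record, and

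$$\ell_{k/N}(D-G-V_0)\le\|V-V_0\|_1+\sqrt{k/N}\,\|\phi-G\|_2\le5\omega.$$

Subtracting from $D-G-V_0$ its conditional mean given $T'$ at most doubles this norm and leaves $H(\psi_0-\psi_{T'})$. Because $|H|\ge1$, we obtain

$$\rho(k)\le10\omega\le100R(N).$$

### 5.2 Accurate predictors at every cost imply an accurate trial

Assume (C2), and let $(Q,Q')$ be feasible. Let $d$ be a function of the record of some $T$ with $P_0c_T\le k$. In any decomposition $d=d_1+d_2$, we may condition both terms on that record without increasing their norms. Then $|(Q-Q')d_1|\le B\|d_1\|_1$, while the Cauchy–Schwarz inequality gives

$$|(Q-Q')d_2|\le2\sqrt{I_T\,Md_2^2}\le2B\sqrt{k/N}\,\|d_2\|_2.$$

Consequently,

$$|(Q-Q')d|\le2B\,\ell_{k/N}(d).\tag{9}$$

Let $J=\lfloor\log_2N\rfloor$, and let $T_j$ attain $\rho_j=\rho(2^j)$. Write

$$D=H\psi_{T_0}+\sum_{j=1}^JH(\psi_{T_j}-\psi_{T_{j-1}})+H(\psi_0-\psi_{T_J}),$$

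and apply $Q-Q'$ to each term.

* By (9), the first term contributes at most $2B\gamma^{-1}N^{-1/2}$.
* The $j$th difference depends on a merged protocol of $P_0$-expected cost at most $2^{j+1}$. By (9), it contributes at most $2B\gamma^{-1}(\sqrt2\rho_j+2\rho_{j-1})$.
* Since $2^J/N>1/2$, (7) bounds the contribution of the last term by $\sqrt2B\gamma^{-1}\rho_J$.

Summing these bounds controls $\omega$, and Theorem 1 completes the proof of the next result.

**THEOREM 4:** *In the model of Section 2,*

$$\frac1{100}\max_{1\le k\le N}\rho(k)\ \le\ R(N)\ \le\ \frac{7B}\gamma\Big\{N^{-1/2}+\sum_{j=0}^{\lfloor\log_2N\rfloor}\rho(2^j)\Big\},$$

*where the lower bound assumes (C1) and the upper bound assumes (C2).*

By (8), each point on the best-subset $R^2$ curve thus gives a lower bound for every design in the panel setting, including designs that never predict an individual outcome. The upper bound uses surrogates from the whole curve rather than a single point.

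### 5.3 Rates when prediction error decays polynomially

Assume (C1) and (C2). Suppose there are positive constants $a_1,a_2,\alpha$ such that

$$a_1k^{-\alpha}\le\min_{P_0c_T\le k}\|\psi_0-\psi_T\|_1\le\sqrt{e(k)}\le a_2k^{-\alpha}\qquad(1\le k\le N).\tag{10}$$

By (7), $\rho(k)\asymp N^{-1/2}k^{1/2-\alpha}$. For $\alpha\ne1/2$ the sum in Theorem 4 is geometric, and the two bounds have the same order.

For fixed designs, put

$$\sigma_T=\mathrm{sign}(\psi_0-\psi_T),\qquad h_T=(2A-1)\{\sigma_T-E_0(\sigma_T\mid T)\}/4.$$

The law $(1+h_T)\,dP_0$ lies in $\mathcal Q$ and gives the record of $T$ the same distribution as $P_0$ does. Its effect exceeds $\theta(P_0)$ by $P_0(|H|\,|\psi_0-\psi_T|)/4$. By (1), a fixed design using $T$ has

$$\text{error}\ \ge\ \|\psi_0-\psi_T\|_1/10.\tag{11}$$

If the design has $m\ge1$ participants, compare $P_0$ also with $(1+m^{-1/2}h_\varnothing)\,dP_0$. Even complete records have total divergence at most $1/4$, so the error is at least $a_1m^{-1/2}/10$. The case $m=0$ is covered by the bound for $m=1$. For $m\ge1$ and $k=P_0c_T\le N/m$, the error is therefore at least

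$$\frac{a_1}{10}\max\big(k^{-\alpha},\sqrt{k/N}\big)\ge\frac{a_1}{10}N^{-\alpha/(1+2\alpha)}.$$

Conversely, take $k=N^{1/(1+2\alpha)}$ and $T$ attaining $e(k)$, and average $H\psi_T$ over $m=\lfloor N/(Bk)\rfloor$ participants. The bias is at most $B\gamma^{-1}a_2k^{-\alpha}$, and the variance is at most $1/(\gamma^2m)$. If $m=0$, then $N$ is bounded by a constant and the estimate zero suffices. We obtain the following rates.

**COROLLARY 1:** *Under (C1), (C2), and (10),*

$$R_{\rm fix}(N)\asymp N^{-\alpha/(1+2\alpha)},\qquad\text{and, if }\alpha\ne1/2,\qquad R(N)\asymp N^{-\min(\alpha,1/2)}.$$

*The constants depend only on $\alpha,a_1,a_2,B,\gamma$.*

Under these conditions a single panel never reaches the root-$N$ rate, whereas varying the panel reaches it whenever $\alpha>1/2$.

## 6. Application to Two Surrogates With $R^2$ Curves of the Same Order

We show that the logarithmic gap in Theorem 4 is unavoidable. Work in the panel setting, with no covariates, $g=1/2$, $N\ge2$, and $p=2N$ markers of unit cost. Let $\mathcal Q$ consist of all future trials with $dQ/dP_0\le2$, so that (C1) and (C2) hold.

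### 6.1 Interchangeable markers

Take $P_0$ and the breadth surrogate (6) from Section 4.3. After $j$ assays, the expected posterior variance of $U$ is $1/\{6(j+2)\}$. Any panel $T$ of $j$ markers therefore has

$$\|\psi_0-\psi_T\|_2^2=\frac{(p-j)^2}{6p^2(j+2)}+\frac{p-j}{6p^2}.$$

Thus $e(k)\asymp1/k$ for $1\le k\le N$. One random assay per participant gives $R(N)\le\lfloor N/2\rfloor^{-1/2}$. Theorem 4 and (8), at $k=1$, give a lower bound of the same order.

### 6.2 Markers of decreasing importance

Now let the markers be independent fair signs in each arm, and let

$$\psi_0=\tfrac12+\tfrac12\sin(\beta^\top S),\qquad\beta_j=1/(2j).$$

We use $E_0\cos(x^\top S)=\prod_j\cos x_j$, and $\prod_j\cos x_j\ge1-\sum_jx_j^2/2$ when all $|x_j|\le1$. In particular, $\prod_j\cos\beta_j\ge3/4$.

The panel of the first $\lfloor k\rfloor-1$ markers shows that $e(k)\le\sum_{j\ge\lfloor k\rfloor}\beta_j^2/4$. If a panel $T$ omits marker $j$, then

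$$E_0\{(\psi_0-\psi_T)S_j\}=\tfrac12\tan\beta_j\prod_i\cos\beta_i\ge3\beta_j/8.$$

Bessel's inequality gives $e(k)\ge(9/64)\sum_{j=\lfloor k\rfloor}^{2N}\beta_j^2$. Again $e(k)\asymp1/k$ for $1\le k\le N$. By Theorem 4 and (8), $R(N)$ is at most a constant times $N^{-1/2}\log N$.

For the reverse bound, let $x_j=N^{-1/2}$ for $j\le N$ and $x_j=0$ otherwise. Put $h=(A/2)\sin(x^\top S)$, and let $Q,Q'$ have densities $1\pm h$ with respect to $P_0$. For a panel $T$ with marker set $\delta$,

$$E_0(h\mid T)=\frac A2\sin\Big(\sum_{j\in\delta}x_jS_j\Big)\prod_{j\notin\delta}\cos x_j.$$

Hence $I_T\le|\delta|/N\le c_T/N$, and the pair is feasible. With $\tau_j=\tan x_j\tan\beta_j\ge x_j\beta_j\ge0$, the product formula for sines gives

$$\begin{aligned}\theta(Q)-\theta(Q')&=\tfrac12E_0\{\sin(x^\top S)\sin(\beta^\top S)\}\\&=\tfrac14\prod_j(\cos x_j\cos\beta_j)\Big\{\prod_j(1+\tau_j)-\prod_j(1-\tau_j)\Big\}\\&\ge\frac14\cdot\frac12\cdot\frac34\cdot2\sum_jx_j\beta_j\ \ge\ \frac{3\log N}{32\sqrt N}.\end{aligned}$$

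Theorem 1 converts this into a lower bound on $R(N)$, which proves our last result.

**THEOREM 5:** *In the panel setting with the class $\mathcal Q$ of this section, both examples have $e(k)\asymp1/k$ for $1\le k\le N$. The first has $R(N)\asymp N^{-1/2}$, and the second has $R(N)\asymp N^{-1/2}\log N$. All constants are universal.*

Each bound in Theorem 4 is thus attained, up to a constant, in a case where the other is off by $\log N$.

## 7. Discussion

For the accuracy that is attainable with budget $N$, PGV's single-panel strategy needs a budget of order at most $(1+K)N^2$. For $K\ge1$, a surrogate as simple as response breadth can need all of it. In that example, a future treatment can change the unmeasured markers while leaving the measured ones alone, and a larger $K$ lets it do so against a larger panel. Choosing the assay at random removes this bias.

Theorem 2 compares designs within one setting, and it does not compare a fixed panel with sequential testing. For example, let $W$ be uniform on $\{1,\ldots,p\}$, let the markers be independent fair bits, and let $\psi_0=S_W$. One assay chosen after seeing $W$ reveals the surrogate. Under (C1), however, (11) keeps the error of any panel that omits half the markers bounded away from zero, however large $p$ is.

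Several limitations remain. The constants have not been optimized. The constructions range over exponentially many protocols and are not efficient algorithms. We have treated a difference of means with finite-valued markers, and we have taken Equal Conditional Means as given, although PGV stress that it is hard to verify.

Finally, $P_0$ is assumed known. Theorems 1 and 2(a) use only the linearity of $\theta$, so they also apply with a fixed fitted surrogate $\psi_n$ in place of $\psi_0$. The error for the clinical effect then grows by at most $\sup_{Q\in\mathcal Q}|Q\{H(\psi_n-\psi_0)\}|$. How large the current trial must be to learn a near-optimal design is not addressed here.
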